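\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\aaa{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\cc{\boldsymbol{c}}
\def\dd{\boldsymbol{d}}
\def\ee{\boldsymbol{e}}
\def\ff{\boldsymbol{f}}
\def\bg{\boldsymbol{g}}
\def\hh{\boldsymbol{h}}
\def\qq{\boldsymbol{q}}
\def\sss{\boldsymbol{s}}
\def\uu{\boldsymbol{u}}
\def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\II{\boldsymbol{I}}
\def\MM{\boldsymbol{M}}
\def\QQ{\boldsymbol{Q}}
\def\BS{\boldsymbol{S}}
\def\TT{\boldsymbol{T}}
\def\zero{\boldsymbol{0}}
\def\eps{\varepsilon}
\def\Pol{\mathcal{P}}
\def\MPE{{\text{\tiny\it MPE}}}
\def\RRE{{\text{\tiny\it RRE}}}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
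\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\vskip0.1in}

\begin{document}
\title{\bf One Nonlinear Contraction Produces All Peak-Plateau Patterns of Minimal Polynomial and Reduced Rank Extrapolation After the First Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Minimal Polynomial Extrapolation (MPE) and Reduced Rank Extrapolation (RRE) are used to accelerate iterations $\xx_{m+1}=\ff(\xx_m)$ in dimension $N$. Sidi proved identities that relate the two methods for every sequence $\{\xx_m\}$. For a linear contraction more is true: MPE always exists, and every step of RRE reduces the residual by a fixed factor. In this work, we show that these improvements fail for nonlinear contractions, even arbitrarily close to the solution $\sss$.

Let $N\geq3$, and fix any smooth local contraction that satisfies an explicit rank condition on $\ff'(\sss)$ and $\ff''(\sss)$; the condition is generic over $\C$. Varying only $\xx_0$, we obtain every positive nonincreasing sequence $\eta_0,\ldots,\eta_{N-1}$ with $\eta_0\leq\delta$ and $\eta_1\leq\delta\eta_0^2$ as the residual estimates of RRE, where $\delta>0$ is a constant. The exponent $2$ is optimal. In particular, MPE can fail at any prescribed subset of the steps $2,\ldots,N-1$. The RRE approximations at these steps can also be made to tend to arbitrary points of an explicit line as $\xx_0\to\sss$. They can all stay far from $\sss$ while the MPE approximations at steps $3,\ldots,N-1$ tend to $\sss$.

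Finally, we identify the exceptions among analytic contractions whose Jacobian at $\sss$ has $N$ distinct nonzero eigenvalues in the scalar field. For $2\leq k<N$, MPE exists before termination at steps $1,\ldots,k$ for all $\xx_0$ near $\sss$ if and only if $\ff$ locally preserves the translate through $\sss$ of every $(k-1)$-dimensional invariant subspace of $\ff'(\sss)$. The same condition characterizes boundedness of the RRE coefficients.
\end{abstract}

\vspace{0.3cm}\noindent{\bf Mathematics Subject Classification:} 65B05, 65F10, 65H10.

\vspace{0.3cm}\noindent{\bf Keywords and expressions:} Vector extrapolation methods, minimal polynomial extrapolation (MPE), reduced rank extrapolation (RRE), nonlinear equations, prescribed convergence curves, stagnation.

\section{Introduction}\label{se1}
{\em Minimal Polynomial Extrapolation} (MPE), due to Cabay and Jackson \cite{CJ}, and {\em Reduced Rank Extrapolation} (RRE), due to Kaniel and Stein \cite{KS}, Eddy \cite{Eddy}, and Me\v{s}ina \cite{Mesina}, approximate a solution $\sss$ of $\xx=\ff(\xx)$ by affine combinations $\sss_k^\MPE$ and $\sss_k^\RRE$ of the iterates $\xx_{m+1}=\ff(\xx_m)$. For a survey, see Smith, Ford, and Sidi \cite{SFS}. Each method also supplies an estimate of its residual norm, which we call $\psi_k$ for MPE and $\phi_k$ for RRE. When $\ff$ is linear, these estimates are exact, and the methods coincide with the full orthogonalization method (FOM) and with GMRES; see Sidi \cite{Sidi88}.

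Sidi \cite{Sidi17} showed that the relations between FOM and GMRES found by Brown \cite{Brown} and Weiss \cite{Weiss} hold between MPE and RRE for arbitrary sequences. In particular,
\begin{equation}\label{eq:id}
\frac1{\phi_k^2}=\frac1{\phi_{k-1}^2}+\frac1{\psi_k^2},
\end{equation}
where $\psi_k=\infty$ if $\sss_k^\MPE$ does not exist. Thus peaks of $\psi_k$ accompany plateaus of $\phi_k$, as in the linear theory of Cullum and Greenbaum \cite{CG}. In \cite[Section 3.3]{Sidi17}, this is interpreted to mean that the two methods succeed or fail together, on nonlinear systems as well as on linear ones.

We ask how much can be added to these results when $\ff$ is a {\em fixed} smooth contraction and $\xx_0$ is close to $\sss$. If $\ff(\xx)=\sss+\TT(\xx-\sss)$ with $\|\TT\|<1$, then it is elementary that
\begin{equation}\label{eq:lin}
\phi_k\leq\|\TT\|\,\phi_{k-1},\qquad \psi_k\leq\frac{\phi_k}{\sqrt{1-\|\TT\|^2}},
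\end{equation}
so that peaks and plateaus are under uniform control. One might expect \eqref{eq:lin} to hold approximately for nonlinear $\ff$, with $\TT=\ff'(\sss)$. It does so for $k=1$. From $k=2$ on, however, a generic quadratic term leaves no restriction other than \eqref{eq:id}. For example, let $N\geq3$ and
\begin{equation}\label{eq:ex}
\ff(\xx)=\operatorname{diag}(\lambda_1,\ldots,\lambda_N)\,\xx+(x^{(1)})^2\,[1,\ldots,1]^T,
\end{equation}
where the $\lambda_i\in(0,1)$ are distinct and as small as we please. We will see that {\em every} list of numbers in $(0,1]$ occurs as $\phi_2/\phi_1,\ldots,\phi_{N-1}/\phi_{N-2}$ for some $\xx_0$ in {\em every} neighborhood of the solution $\zero$.

The model for such statements is the theorem of Greenbaum, Pt\'ak, and Strako\v{s} \cite{GPS} that any nonincreasing convergence curve is possible for GMRES. For its FOM counterpart, see Meurant and Duintjer Tebbens \cite{MDT}. Chen and Meurant \cite{CM} use that counterpart to prove the sharpness of the consequence $\min_{i\leq k}\psi_i\leq\sqrt{k+1}\,\phi_k$ of \eqref{eq:id}. In these constructions the matrix is fitted to the curve, and in that of Matalon and Spillane \cite{MS} the inner product is. In ours, both the map and the inner product are given in advance. By \eqref{eq:lin}, this is impossible for linear contractions.

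The local theory for nonlinear $\ff$ has relied on nondegeneracy assumptions about the iterates; see Jbilou and Sadok \cite{JS} and Sidi \cite{Sidi18}. The assumption in \cite{Sidi18} implies that the RRE coefficients are bounded, and whether it can be avoided is left open there. Toth and Kelley \cite{TK} make a similar boundedness assumption for Anderson acceleration. For that method, Quartz, Liu, and De Sterck \cite{QLD} construct smooth contractions on which it diverges, by interpolating a chosen orbit. Lerman and Zhang \cite{LZ} give a scalar example in which a nonunique minimizer can be selected so as to send an iterate anywhere. In our examples, all minimizers are unique.

The purpose of this work is threefold:
\begin{enumerate}
\item After developing a reduced form of RRE in Section \ref{se2}, we prescribe the estimates $\phi_0,\ldots,\phi_n$, $n<N$, exactly in Theorem \ref{th:A}. This requires a rank condition on $\ff'(\sss)$ and $\ff''(\sss)$, and that $\phi_0$ and $\phi_1/\phi_0^2$ be small. We also show that the exponent $2$ cannot be lowered.
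\item Under the same rank condition, we prescribe in Theorem \ref{th:B} the limits of $\sss_2^\RRE,\ldots,\sss_n^\RRE$ on a line through $\sss$. It follows that the true errors of MPE and RRE need not be small together.
\item In Section \ref{se4}, we consider analytic contractions for which $\TT$ has $N$ distinct nonzero eigenvalues. We determine exactly which of them retain a bound like \eqref{eq:lin}, and which have bounded RRE coefficients near $\sss$.
\end{enumerate}

We work in $\K^N$, where $\K=\R$ or $\C$, with a fixed inner product $\langle\yy,\zz\rangle=\yy^*\MM\zz$, $\MM$ being hermitian positive definite. Orthogonality, the vector norm $\|\cdot\|$, and the operator norm all refer to this inner product. Put $\uu_m=\xx_{m+1}-\xx_m$, and let $k_0$ be the first $k$ for which $\uu_0,\ldots,\uu_k$ are linearly dependent. For a polynomial $P(\zeta)=\sum_i\gamma_i\zeta^i$ over $\K$, we write
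$$\xx[P]=\sum_i\gamma_i\xx_i,\qquad \uu[P]=\sum_i\gamma_i\uu_i=\xx[(\zeta-1)P],\qquad |P|=\sum_i|\gamma_i|.$$
Let $\Pol_k=\{P:\deg P\leq k,\ P(1)=1\}$, and define
$$\phi_k=\min_{P\in\Pol_k}\|\uu[P]\|.$$
For $k<k_0$, the minimizer $P_k$ is unique, and $\sss_k^\RRE=\xx[P_k]$. For MPE, one takes the monic polynomial $G$ of degree $k$ that minimizes $\|\uu[G]\|$. If $G(1)\neq0$, then $\sss_k^\MPE=\xx[G]/G(1)$ and $\psi_k=\|\uu[G]\|/|G(1)|$. Otherwise, $\sss_k^\MPE$ does not exist. We will use the results of \cite{Sidi17} in the following form.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{Sidi17}}]\label{th:S}
Let $1\leq k<k_0$ and $\theta_k=\phi_k/\phi_{k-1}$. Then $\sss_k^\MPE$ exists if and only if $\theta_k<1$. In that case, \eqref{eq:id} holds, and
\begin{equation}\label{eq:conv}
\sss_k^\RRE=\theta_k^2\,\sss_{k-1}^\RRE+(1-\theta_k^2)\,\sss_k^\MPE.
\end{equation}
\end{theorem}

For linear $\ff$ we have $\uu[\zeta P_{k-1}]=\TT\uu[P_{k-1}]$, and this, together with \eqref{eq:id}, gives \eqref{eq:lin}.

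\section{RRE near an invariant subspace of the Jacobian}\label{se2}
\subsection{General preliminaries}\label{ss:pre}
The following assumptions are in force throughout. The map $\ff$ is defined near its fixed point $\sss$. It is of class $C^2$ if $\K=\R$ and holomorphic if $\K=\C$, and
$$\TT=\ff'(\sss)\quad\text{satisfies}\quad\|\TT\|<1.$$
In this section and in all proofs, we take $\sss=\zero$ and write $\ff(\xx)=\TT\xx+\hh(\xx)$. Then $\hh(\xx)=O(\|\xx\|^2)$ and $\hh'(\xx)=O(\|\xx\|)$. For $P=\sum_i\gamma_i\zeta^i$, the recursion for the $\xx_m$ gives
\begin{align}
(\II-\TT)\xx[P]&=\sum_i\gamma_i\hh(\xx_i)-\uu[P],\label{eq:err}\\
\uu[\zeta P]-\TT\uu[P]&=\sum_i\gamma_i\big(\hh(\xx_{i+1})-\hh(\xx_i)\big).\label{eq:shift}
\end{align}

Let $E$ be a $\TT$-invariant subspace with basis $\vv,\TT\vv,\ldots,\TT^{j-1}\vv$, where $1\leq j<N$. Let $\chi$ be the characteristic polynomial of $\TT|_E$, scaled so that $\chi(1)=1$, and put
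$$\omega(\zeta)=(\zeta-1)\chi(\zeta)=\sum_i\omega_i\zeta^i.$$
Let $\QQ$ be the orthogonal projector onto $E^\perp$, and let $\BS=\QQ\TT|_{E^\perp}$. Then $\QQ\TT=\BS\QQ$ and $\|\BS\|\leq\|\TT\|$. We suppose that $\TT|_E$ and $\BS$ have no common eigenvalue, so that $\omega(\BS)$ is nonsingular. We also suppose that
\begin{equation}\label{eq:g}
\QQ\hh(\xx)=\bg(\xx)+o(\|\xx\|^p)\quad\text{as }\xx\to\zero\text{ in }E,
\end{equation}
where $\bg:E\to E^\perp$ is a homogeneous polynomial map of degree $p\geq2$.

We will use initial vectors of the form
\begin{equation}\label{eq:x0}
\xx_0=\eps\vv+\eps^p\ww,\qquad \eps>0,\quad \ww\in E^\perp.
\end{equation}
To describe their orbits, put $\bb_0=\ww$ and $\bb_{m+1}=\BS\bb_m+\bg(\TT^m\vv)$, and let
$$\yy_m=\sum_i\omega_i\bb_{m+i},\qquad \cc_m=\sum_i\omega_i\,\bg(\TT^{m+i}\vv),\qquad \dd_m=\yy_{m+1}-\yy_m.$$
The $\cc_m$ do not depend on $\ww$, and
\begin{equation}\label{eq:y}
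\yy_{m+1}=\BS\yy_m+\cc_m.
\end{equation}
Now $\yy_0$ is the sum of $\omega(\BS)\ww$ and a constant vector. We may therefore use $\yy=\yy_0\in E^\perp$ as the free parameter in place of $\ww$. From here on, $\xx_0$ is a function of $(\eps,\yy)$. All estimates as $\eps\to0$ are uniform for bounded $\yy$ and bounded $m$.

\subsection{The reduced least squares problem}
Let $\QQ_\eps$ be the orthogonal projector onto $\{\uu_{i+1}-\uu_i:0\leq i<j\}^\perp$, and put
$$\hat\yy_m=\eps^{-p}\QQ_\eps\uu[\zeta^m\chi],\qquad \hat\dd_m=\hat\yy_{m+1}-\hat\yy_m.$$
The next lemma says that, after $j$ steps, RRE acts on a sequence that is close to a solution of the {\em inhomogeneous} recursion \eqref{eq:y}.

\begin{lemma}\label{le:red}
For small $\eps$, the following hold.
\begin{enumerate}
\item $\QQ_\eps$ and $\hat\yy_m$ are continuous in $(\eps,\yy)$, and they tend to $\QQ$ and $\yy_m$ as $\eps\to0$. In addition,
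\begin{equation}\label{eq:orbit}
\xx_m=\eps\TT^m\vv+O(\eps^2),\qquad \QQ\xx_m=\eps^p(\bb_m+o(1)).
\end{equation}
\item For $m\geq0$,
\begin{equation}\label{eq:ls}
\phi_{j+m}=\eps^p\min_{t_0,\ldots,t_{m-1}}\Big\|\hat\yy_0+\sum_{i=0}^{m-1}t_i\hat\dd_i\Big\|.
\end{equation}
\item If $\hat\yy_0,\hat\dd_0,\ldots,\hat\dd_{m-1}$ are linearly independent, then $j+m<k_0$. With the minimizing $t_i$, we then have
\begin{equation}\label{eq:P}
P_{j+m}=\chi+\omega\sum_{i=0}^{m-1}t_i\zeta^i+(\zeta-1)R,\qquad \deg R<j,
\end{equation}
where $|R|=O\big(\eps(1+\sum_i|t_i|)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first relation in \eqref{eq:orbit} follows from $\hh(\xx)=O(\|\xx\|^2)$. The second holds for $m=0$. If it holds for some $m$, then the bound on $\hh'$ and \eqref{eq:g} give
$$\QQ\hh(\xx_m)=\QQ\hh(\xx_m-\QQ\xx_m)+O(\eps^{p+1})=\eps^p\big(\bg(\TT^m\vv)+o(1)\big).$$
Since $\QQ\xx_{m+1}=\BS\QQ\xx_m+\QQ\hh(\xx_m)$, it holds for $m+1$. Because $\chi(\TT)\vv=\zero$, we deduce that
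\begin{equation}\label{eq:uchi}
\xx[\zeta^m\chi]=O(\eps^2),\qquad \uu[\zeta^m\chi]=O(\eps^2),\qquad \QQ\uu[\zeta^m\chi]=\eps^p(\yy_m+o(1)).
\end{equation}

The vectors $\eps^{-1}(\uu_{i+1}-\uu_i)$, $0\leq i<j$, tend to the basis $\TT^i(\TT-\II)^2\vv$ of $E$, and their components in $E^\perp$ are $O(\eps^{p-1})$. Their span is thus the graph of a linear map $E\to E^\perp$ of norm $O(\eps^{p-1})$. Hence $\QQ_\eps$ is continuous, $\QQ_\eps-\QQ=O(\eps^{p-1})$, and, for some $c>0$,
\begin{equation}\label{eq:R}
\|\uu[(\zeta-1)R]\|\geq c\,\eps|R|\quad\text{whenever }\deg R<j.
\end{equation}
By \eqref{eq:uchi}, $(\QQ_\eps-\QQ)\uu[\zeta^m\chi]=O(\eps^{p+1})$, so that $\hat\yy_m\to\yy_m$. This proves part 1.

Let $P\in\Pol_{j+m}$. Dividing $(P-\chi)/(\zeta-1)$ by $\chi$, we see that $P$ has a unique representation as on the right of \eqref{eq:P}. As $R$ varies, $\uu[(\zeta-1)R]$ runs through the kernel of $\QQ_\eps$. Minimizing first over $R$ therefore gives \eqref{eq:ls}. The optimal $R$ satisfies
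$$\uu[(\zeta-1)R]=-(\II-\QQ_\eps)\,\uu\Big[\chi+\omega\sum_it_i\zeta^i\Big],$$
and the bound on $|R|$ follows from \eqref{eq:uchi} and \eqref{eq:R}.

Finally, assume the independence in part 3, and let $\uu[P]=\zero$ with $\deg P\leq j+m$. Write $P=P(1)\chi+\omega\sum_it_i\zeta^i+(\zeta-1)R$ with $\deg R<j$. Applying $\QQ_\eps$ to $\uu[P]$ shows that $P(1)$ and all the $t_i$ vanish. Then $R=0$ by \eqref{eq:R}. Hence $j+m<k_0$.
\end{proof}

\subsection{Prescribing a vector in the reduced problem}
We will need to give $\hat\yy_0$ or $\hat\dd_0$ exact coordinates. For this, we recall a standard consequence of Brouwer's fixed-point theorem. Here $|\cdot|$ denotes a Euclidean norm.

\begin{lemma}\label{le:br}
Let $F$ be a $C^1$ map between real spaces of the same finite dimension, defined near $y_*$, with $F(y_*)=0$ and $F'(y_*)$ invertible. Let the continuous maps $F_\eps$ tend to $F$ uniformly on a neighborhood $V$ of $y_*$. Then there are $\delta,C>0$ such that, for $0<\eps\leq\delta$ and $|\beta|\leq\delta$, the equation $F_\eps(y)=\beta$ has a solution $y\in V$ with
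$$|y-y_*|\leq C\big(|\beta|+\sup\nolimits_V|F_\eps-F|\big).$$
\end{lemma}

\begin{proof}
On some closed ball $B$ of radius $r$ about $0$, the map $F$ has a Lipschitz inverse with values in $V$. If $|\beta|$ and $\sup_V|F_\eps-F|$ are at most $r/2$, then $\xi\mapsto\beta+\xi-F_\eps(F^{-1}(\xi))$ maps $B$ continuously into itself. At a fixed point, $|\xi|\leq|\beta|+\sup_V|F_\eps-F|$, and $y=F^{-1}(\xi)$ is the required solution.
\end{proof}

\begin{lemma}\label{le:fr}
Consider either of the two cases
$$\text{\em (I)}\quad \hat\ee=\hat\yy_0,\ \ \yy_*=\zero;\qquad\qquad \text{\em (II)}\quad \hat\ee=\hat\dd_0,\ \ \yy_*=(\II-\BS)^{-1}\cc_0.$$
Choose an ordered list from $\hat\yy_0,\hat\dd_0,\hat\dd_1,\ldots$ whose limits as $\eps\to0$ are linearly independent at $\yy=\yy_*$. For small $\eps$ and $\yy$ near $\yy_*$, the range of $\QQ_\eps$ has an orthonormal basis $\qq_1,\ldots,\qq_{N-j}$ that begins with the Gram--Schmidt orthonormalization of this list, and for which the coordinate maps
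$$F_\eps(\yy)=\big(\langle\qq_i,\hat\ee\rangle\big)_{i=1}^{N-j}$$
satisfy the hypotheses of Lemma \ref{le:br} at $\yy_*$.
\end{lemma}

\begin{proof}
Complete the limiting list at $\yy_*$ to a basis of $E^\perp$ by fixed vectors. Append the images of these vectors under $\QQ_\eps$ to the list, and apply the Gram--Schmidt process. By Lemma \ref{le:red}, the resulting $\qq_i$ are continuous in $(\eps,\yy)$. Near $\yy_*$, they tend uniformly to an orthonormal basis $\qq_i^0(\yy)$ of $E^\perp$ that is smooth in $\yy$ in the real sense.

The limit of $\hat\ee$ is $\ee(\yy)=\yy$ in case (I), and $\ee(\yy)=(\BS-\II)\yy+\cc_0$ in case (II). In both cases, $\ee$ is an affine bijection of $E^\perp$ with $\ee(\yy_*)=\zero$. Thus $F(\yy)=(\langle\qq_i^0(\yy),\ee(\yy)\rangle)_i$ vanishes at $\yy_*$. The derivatives of the $\qq_i^0$ do not contribute to $F'(\yy_*)$, which is therefore invertible.
\end{proof}

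\subsection{The special case of an eigenvector}\label{ss:eig}
Let $2\leq n\leq N-1$. The rank condition mentioned in Section \ref{se1} is the following.
\begin{quote}
{\bf (H$_n$)} $\TT$ has an algebraically simple eigenvalue $\lambda\in\K\setminus\{0\}$, with unit eigenvector $\vv$, such that the $n$ vectors
$$\vv,\ \aaa,\ \TT\aaa,\ \ldots,\ \TT^{n-2}\aaa,\qquad\text{where }\aaa=\tfrac12\ff''(\sss)(\vv,\vv),$$
are linearly independent.
\end{quote}
Condition (H$_{N-1}$) is preserved under small changes of $\ff'(\sss)$ and $\ff''(\sss)$. It holds if $\TT$ has distinct nonzero eigenvalues, one of which is $\lambda\in\K$, and $\aaa$ has a nonzero component along each eigenvector. Hence, over $\C$, it holds on an open and dense set of pairs $(\ff'(\sss),\ff''(\sss))$. Over $\R$, the same is true among the pairs for which $\TT$ has a simple real eigenvalue. The map \eqref{eq:ex}, with $\MM=\II$, satisfies it.

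Under (H$_n$), the setting of Section \ref{ss:pre} applies with $E=\spn\{\vv\}$, $j=1$, $p=2$, and $\chi(\zeta)=(\zeta-\lambda)/(1-\lambda)$. We have
\begin{equation}\label{eq:c}
\hh(\xx_m)=\eps^2(\lambda^{2m}\aaa+o(1)),\qquad \cc_m=\lambda^{2m}\cc_0,\qquad \cc_0=\omega(\lambda^2)\,\QQ\aaa,
\end{equation}
and $\omega(\lambda^2)=\lambda(1-\lambda^2)\neq0$. Since $\QQ\TT=\BS\QQ$, it follows that
\begin{equation}\label{eq:ind}
\cc_0,\ \BS\cc_0,\ \ldots,\ \BS^{n-2}\cc_0\quad\text{are linearly independent.}
\end{equation}

\section{Attainable behavior of MPE and RRE for a fixed map}\label{se3}
\subsection{Main results}
Our first main result concerns the residual estimates.

\begin{theorem}\label{th:A}
\begin{enumerate}
\item Assume {\em (H$_n$)}. There are $\delta,C>0$ with the following property. For any numbers
\begin{equation}\label{eq:eta}
\eta_0\geq\eta_1\geq\cdots\geq\eta_n>0\quad\text{with}\quad\eta_0\leq\delta,\quad\eta_1\leq\delta\eta_0^2,
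\end{equation}
there is an $\xx_0$ with $\|\xx_0-\sss\|\leq C\eta_0$ for which $k_0>n$ and
$$\phi_k=\eta_k,\qquad k=0,1,\ldots,n.$$
In addition, $\|\sss_k^\RRE-\sss\|\leq C\eta_0^2$ for $1\leq k\leq n$.
\item Whether {\em (H$_n$)} holds or not, there is a $C'$ such that, for all $\xx_0$ near $\sss$,
\begin{equation}\label{eq:sharp}
\phi_2\leq\|\TT\|\,\phi_1+C'\phi_0^2.
\end{equation}
Consequently, the exponent $2$ in \eqref{eq:eta} cannot be replaced by a smaller one.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of part 1:} Let $\yy=\zero$. By \eqref{eq:y} and \eqref{eq:c}, $\dd_m$ is then a monic polynomial of degree $m$ in $\BS$ applied to $\cc_0$. By \eqref{eq:ind}, the vectors $\dd_0,\ldots,\dd_{n-2}$ are linearly independent. We apply case (I) of Lemma \ref{le:fr} to the list $\hat\dd_0,\ldots,\hat\dd_{n-2}$. In the resulting basis, \eqref{eq:ls} reads
\begin{equation}\label{eq:tail}
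\phi_k^2=\eps^4\sum_{i=k}^{N-1}|F_\eps(\yy)_i|^2,\qquad 1\leq k\leq n.
\end{equation}
As in \cite{GPS}, we encode the desired curve in the vector
$$\beta=\Big(\sqrt{\eta_1^2-\eta_2^2},\ \ldots,\ \sqrt{\eta_{n-1}^2-\eta_n^2},\ \eta_n,\ 0,\ \ldots,\ 0\Big)\in\K^{N-1},\qquad|\beta|=\eta_1.$$
By \eqref{eq:tail}, it is enough to solve the two equations $\phi_0=\eta_0$ and $\eps^2F_\eps(\yy)=\beta$.

Put $\eps=\sigma\eta_0/|1-\lambda|$, where $\sigma$ is a real unknown near $1$. By \eqref{eq:orbit}, $\phi_0=\eps|1-\lambda|+O(\eps^2)$. Hence, as $\eta_0\to0$, the continuous maps
$$(\sigma,\yy)\mapsto\Big(\frac{\phi_0}{\eta_0}-1,\ \frac{\eps^2F_\eps(\yy)}{\eta_0^2}\Big)
\quad\text{tend to}\quad
(\sigma,\yy)\mapsto\Big(\sigma-1,\ \frac{\sigma^2F(\yy)}{|1-\lambda|^2}\Big),$$
uniformly near $(1,\zero)$. The limit vanishes at $(1,\zero)$ and has an invertible derivative there. By Lemma \ref{le:br}, with $\eta_0$ as the small parameter, the value $(0,\beta/\eta_0^2)$ is attained whenever $\eta_0\leq\delta$ and $\eta_1/\eta_0^2\leq\delta$. This gives the required $\xx_0$.

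Since $\eta_n>0$, the vector $\hat\yy_0$ is not in the span of $\hat\dd_0,\ldots,\hat\dd_{n-2}$, and so $k_0>n$. These $\hat\dd_i$ lie close to a fixed independent set. Therefore, the $t_i$ in \eqref{eq:P} are bounded, and $|R|=O(\eps)$. By \eqref{eq:uchi}, $\xx[P_k]=O(\eps^2)$ for $1\leq k\leq n$.

\medskip\noindent{\em Proof of part 2:} Let $\xx_0\neq\zero$ be small. Both $\phi_0=\|\uu_0\|$ and $\|\uu_1-\uu_0\|$ are comparable to $\|\xx_0\|$, since $\II-\TT$ is nonsingular. The minimizer $P=1+t(\zeta-1)$ in $\Pol_1$ has $|t|\leq\|\uu_0\|/\|\uu_1-\uu_0\|$, so that $|P|=O(1)$. As $\zeta P\in\Pol_2$, \eqref{eq:sharp} follows from \eqref{eq:shift}. In particular, $\phi_2=\phi_1$ forces $\phi_1\leq C'\phi_0^2/(1-\|\TT\|)$, which rules out a smaller exponent.
\end{proof}

In Theorem \ref{th:A}, the vectors $\sss_k^\RRE$ all remain close to $\sss$. Our second main result shows that, for other initial vectors, they can be placed anywhere on the line
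$$L=\sss+\spn\{(\II-\TT)^{-1}\aaa\}.$$

\begin{theorem}\label{th:B}
Assume {\em (H$_n$)}. There are constants $\vartheta_k\in(0,\|\TT\|]$, $3\leq k\leq n$, with the following property. For any points $\zz_2,\ldots,\zz_n\in L$, there are initial vectors $\xx_0=\sss+\eps\vv+O(\eps^2)$, defined for small $\eps>0$ and having $k_0>n$, such that, as $\eps\to0$,
\begin{equation}\label{eq:B1}
\sss_k^\RRE\to\zz_k\quad\text{and}\quad\phi_k=O(\eps^2),\qquad 2\leq k\leq n.
\end{equation}
In addition, for $3\leq k\leq n$, the vector $\sss_k^\MPE$ exists, and
\begin{equation}\label{eq:B2}
\frac{\phi_k}{\phi_{k-1}}\to\vartheta_k,\qquad\psi_k=O(\eps^2),\qquad
\sss_k^\MPE\to\frac{\zz_k-\vartheta_k^2\zz_{k-1}}{1-\vartheta_k^2}.
\end{equation}
\end{theorem}

\begin{proof}
We first examine the limiting vectors at $\yy_*=(\II-\BS)^{-1}\cc_0$. There $\dd_0=\zero$, and, by \eqref{eq:y} and \eqref{eq:c},
$$\dd_{m+1}=\BS\dd_m+(\lambda^2-1)\lambda^{2m}\cc_0.$$
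Hence
$$\spn\{\dd_1,\ldots,\dd_m\}=\spn\{\cc_0,\ldots,\BS^{m-1}\cc_0\}=(\II-\BS)\spn\{\yy_*,\ldots,\BS^{m-1}\yy_*\}.$$
By \eqref{eq:ind}, the vectors $\yy_*,\ldots,\BS^{n-2}\yy_*$ are linearly independent. So are $\dd_1,\ldots,\dd_{n-2},\yy_*$, which have the same span. The distance from $\yy_*$ to $\spn\{\dd_1,\ldots,\dd_m\}$ is
$$\rho_m=\min_{P\in\Pol_m}\|P(\BS)\yy_*\|.$$
Multiplying a minimizer of degree at most $m-1$ by $\zeta$, we obtain
\begin{equation}\label{eq:rho}
0<\rho_m\leq\|\TT\|\,\rho_{m-1},\qquad 1\leq m\leq n-2.
\end{equation}

We now apply case (II) of Lemma \ref{le:fr} to the list $\hat\dd_1,\ldots,\hat\dd_{n-2},\hat\yy_0$. In the resulting basis,
$$\hat\yy_0=\sum_{i=1}^{n-1}\hat\alpha_i\qq_i,$$
and $\hat\alpha_i\to\alpha_i$ as $(\eps,\yy)\to(0,\yy_*)$. Here $|\alpha_i|^2=\rho_{i-1}^2-\rho_i^2$ for $i\leq n-2$, and $|\alpha_{n-1}|=\rho_{n-2}$. By \eqref{eq:rho} and $\yy_*\neq\zero$, none of the $\alpha_i$ is zero.

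Write $\zz_k=\tau_k\,\omega(\lambda^2)(\II-\TT)^{-1}\aaa$ for $2\leq k\leq n$, and put $\tau_{n+1}=0$. Define $\beta\in\K^{N-1}$ by
$$\overline{\beta_i}=-\eps^4\,\frac{\tau_{i+1}-\tau_{i+2}}{\alpha_i}\quad(1\leq i\leq n-1),\qquad\beta_n=\eps^3,\qquad\beta_i=0\quad(i>n).$$
By Lemmas \ref{le:br} and \ref{le:fr}, there are $\yy=\yy(\eps)\to\yy_*$ for which $\hat\dd_0=\sum_i\beta_i\qq_i$ exactly. Since $\beta_n\neq0$, the vectors $\hat\yy_0,\hat\dd_0,\ldots,\hat\dd_{n-2}$ are linearly independent, and so $k_0>n$.

Fix $2\leq k\leq n$, and consider \eqref{eq:ls} with $m=k-1$. Minimization over $t_1,\ldots,t_{k-2}$ removes the first $k-2$ coordinates. The remaining unknown is therefore
$$t_0=-\frac{\sum_{i=k-1}^{n-1}\overline{\beta_i}\,\hat\alpha_i}{\sum_{i=k-1}^{n}|\beta_i|^2}
=\frac{\eps^4(\tau_k+o(1))}{\eps^6+O(\eps^8)}.$$
Thus $\eps^2t_0\to\tau_k$ and $t_0\hat\dd_0=O(\eps)$. It follows that $t_1,\ldots,t_{k-2}$ are bounded, and that
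\begin{equation}\label{eq:philim}
\eps^{-2}\phi_k\to\rho_{k-2}.
\end{equation}
In \eqref{eq:P} we have $|R|=O(\eps^{-1})$, so that $\eps^2P_k\to\tau_k\omega$ coefficientwise. Substituting this and \eqref{eq:c} in \eqref{eq:err}, and using $\uu[P_k]\to\zero$, we find that
$$(\II-\TT)\sss_k^\RRE\to\tau_k\,\omega(\lambda^2)\,\aaa.$$
This proves \eqref{eq:B1}.

Finally, put $\vartheta_k=\rho_{k-2}/\rho_{k-3}$ for $3\leq k\leq n$. These numbers do not depend on the $\zz_k$, and they lie in $(0,\|\TT\|]$ by \eqref{eq:rho}. The remaining assertions follow from \eqref{eq:philim} and Theorem \ref{th:S}.
\end{proof}

\subsection{Implications of Theorems \ref{th:A} and \ref{th:B}}
Let $\ff$ be any one map that satisfies (H$_{N-1}$), and take $n=N-1$. Since $k_0\leq N$, this is the last step to which Theorem \ref{th:S} applies.
\begin{enumerate}
\item {\em After the first step, any MPE curve is possible.} Choose $0<\psi_0\leq\delta$ and $0<\psi_1\leq\delta\psi_0^2$, and choose $\psi_2,\ldots,\psi_n\in(0,\infty]$ freely. The numbers $\eta_k=(\sum_{i\leq k}\psi_i^{-2})^{-1/2}$ satisfy \eqref{eq:eta}. By \eqref{eq:id}, the initial vector of Theorem \ref{th:A} gives exactly the chosen $\psi_k$. In particular, the strict inequality $\phi_k<\phi_{k-1}$ of \cite[Theorem 3.2]{Sidi17} cannot be improved by a constant factor at any step $2\leq k\leq n$, in any neighborhood of $\sss$.

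\item {\em RRE can be accurate while MPE fails.} Take $\eta_1=\cdots=\eta_n$. Then $\sss_k^\RRE-\sss=O(\|\xx_0-\sss\|^2)$ for $1\leq k\leq n$, and MPE exists at none of the steps $2,\ldots,n$.

\item {\em MPE can be accurate while RRE fails.} Let $N\geq4$. In Theorem \ref{th:B}, take any $\zz_2\in L\setminus\{\sss\}$, and let $\zz_k-\sss=\vartheta_k^2(\zz_{k-1}-\sss)$. Then
$$\sss_k^\MPE\to\sss\quad\text{and}\quad\sss_k^\RRE\to\zz_k\neq\sss,\qquad 3\leq k\leq n,$$
and all the $\zz_k$ can be as far from $\sss$ as we please. At these steps, the estimates show neither a peak nor a plateau, and they rank RRE above MPE. The large error enters at step $2$, and \eqref{eq:conv} carries it into every later RRE approximation. Thus the simultaneous convergence described in \cite[Section 3.3]{Sidi17} holds for the estimates but does not extend to the errors uniformly near $\sss$.
\end{enumerate}

\noindent{\bf Remark.} If $\TT$ is nonsingular, then $\ff$ is invertible near $\sss$. For fixed $\nu$ and small $\eps$, each initial vector above is then the $\nu$th iterate of another vector near $\sss$. Hence a fixed number of preliminary iterations does not remove these examples.

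\section{The exceptional maps and concluding remarks}\label{se4}
\subsection{Maps for which the linear bounds survive}
Some nonlinear maps do obey a bound like \eqref{eq:lin}. To identify them, we say that $\ff$ {\em preserves} a subspace $E$ if $\ff(\xx)\in\sss+E$ for all $\xx\in\sss+E$ near $\sss$.

\begin{theorem}\label{th:C}
Let $\ff$ be analytic, let $\|\TT\|<1$, and let $\TT$ have $N$ distinct nonzero eigenvalues in $\K$. Let $2\leq k\leq N-1$. The following are equivalent, where each of {\em (b)--(e)} is required for all $\xx_0$ in some neighborhood of $\sss$ and all $l$ with $1\leq l\leq k$ and $l<k_0$.
\begin{enumerate}
\item[\em (a)] $\ff$ preserves every $\TT$-invariant subspace of dimension $k-1$.
\item[\em (b)] $\phi_l\leq(\|\TT\|+C\|\xx_0-\sss\|)\,\phi_{l-1}$, with a constant $C$.
\item[\em (c)] $\sss_l^\MPE$ exists.
\item[\em (d)] The sums $|P_l|=\sum_i|\gamma_i|$ of the RRE coefficients are uniformly bounded.
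\item[\em (e)] The vectors $\sss_l^\RRE$ are uniformly bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{th:S}, (b) implies (c). Clearly, (d) implies (e). We show that (a) implies (b) and (d), and that (c) and (e) both fail if (a) does. Superscripts denote coordinates in an eigenbasis of $\TT$, with eigenvalues $\lambda_1,\ldots,\lambda_N$. The $\TT$-invariant subspaces are precisely the coordinate subspaces.

\medskip\noindent{\em Proof that {\em (a)} implies {\em (b)} and {\em (d)}:} Taking intersections, we see that $\ff$ preserves every coordinate subspace of dimension at most $k-1$. Fix $l\leq k$ with $l<k_0$, and put $\eps=\|\xx_0\|$. Number the coordinates so that $|x_0^{(1)}|\geq\cdots\geq|x_0^{(N)}|$. There are finitely many numberings, so the constants below can be taken independent of this choice. Put
$$\mu=|x_0^{(l)}|,\qquad D_i=\max\{|x_0^{(i)}|,\mu\}.$$
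We have $\mu>0$, since otherwise $\xx_0,\ldots,\xx_{l+1}$ would lie in a subspace of dimension $l-1$.

We claim that, for $0\leq m\leq l+1$ and all $i$,
\begin{equation}\label{eq:comp}
x_m^{(i)}=\lambda_i^mx_0^{(i)}+O(\eps D_i),\qquad h^{(i)}(\xx_m)=O(\eps D_i).
\end{equation}
Suppose that the first relation holds for some $m$ and all $i$. Let $\tilde\xx$ be obtained from $\xx_m$ by setting the coordinates $i$ and $l,\ldots,N$ to zero. Then $\|\xx_m-\tilde\xx\|=O(D_i)$. Also, $\tilde\xx$ lies in a preserved subspace on which the $i$th coordinate vanishes, so that $h^{(i)}(\tilde\xx)=0$. Since $\hh'=O(\eps)$, the second relation holds for $m$, and this gives the first for $m+1$. The claim follows by induction.

By \eqref{eq:comp}, for $\deg P\leq l$,
\begin{equation}\label{eq:uP}
\uu[P]^{(i)}=(\lambda_i-1)x_0^{(i)}P(\lambda_i)+O(\eps D_i|P|).
\end{equation}
For $i\leq l$ we have $D_i=|x_0^{(i)}|$, and so the linear functionals
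$$\Lambda_i(P)=\frac{\uu[P]^{(i)}}{(\lambda_i-1)x_0^{(i)}},\qquad 1\leq i\leq l,$$
satisfy
$$\Lambda_i(P)=P(\lambda_i)+O(\eps|P|),\qquad \Lambda_i(P)=O(\|\uu[P]\|/\mu).$$
Let $\Lambda_0(P)=P(1)$. The nodes $1,\lambda_1,\ldots,\lambda_l$ are distinct. Hence, for small $\eps$, any $r$ of the functionals $\Lambda_0,\ldots,\Lambda_l$ determine an isomorphism from the polynomials of degree less than $r$ onto $\K^r$, with a uniformly bounded inverse. We use this fact four times.

First, there is a bounded $P\in\Pol_{l-1}$ with $\Lambda_1(P)=\cdots=\Lambda_{l-1}(P)=0$. By \eqref{eq:uP}, the remaining coordinates of $\uu[P]$ are $O(\mu)$. Thus $\phi_l\leq\phi_{l-1}=O(\mu)$.

Second, it follows that $\Lambda_0,\ldots,\Lambda_l$ are bounded at $P_l$ and at $P_{l-1}$. Hence $|P_l|$ and $|P_{l-1}|$ are bounded, which proves (d).

Third, using $\Lambda_1,\ldots,\Lambda_l$, we obtain $1\leq|P_{l-1}|=O(\phi_{l-1}/\mu)$, that is, $\mu=O(\phi_{l-1})$.

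Fourth, let $\ee=\uu[\zeta P_{l-1}]-\TT\uu[P_{l-1}]$. By \eqref{eq:shift} and \eqref{eq:comp}, $e^{(i)}=O(\eps D_i)$. There is therefore a polynomial $R$ of degree less than $l$ with
$$R(1)=0,\qquad \uu[R]^{(i)}=e^{(i)}\quad(1\leq i<l),\qquad |R|=O(\eps).$$
The first $l-1$ coordinates of $\ee-\uu[R]$ vanish, and the others are $O(\eps\mu)$. Since $\zeta P_{l-1}-R\in\Pol_l$, we conclude that
$$\phi_l\leq\|\TT\uu[P_{l-1}]\|+\|\ee-\uu[R]\|\leq(\|\TT\|+O(\eps))\,\phi_{l-1}.$$
This proves (b).

\medskip\noindent{\em Proof that {\em (c)} and {\em (e)} fail if {\em (a)} fails:} Let $E$ be a coordinate subspace of least dimension $j$ that is not preserved, and number its coordinates $1,\ldots,j$. Then $1\leq j\leq k-1$, so that $\dim E^\perp\geq2$. The analytic map $\QQ\hh|_E$ is not identically zero near $\zero$. Let $\bg(\xx)=\sum_\alpha\xx^\alpha\bg_\alpha$ be its lowest nonzero homogeneous part, in multi-index notation. Its degree is some $p\geq2$, and \eqref{eq:g} holds.

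By the minimality of $j$, $\QQ\hh$ vanishes near $\zero$ on every proper coordinate subspace of $E$. Hence every monomial of $\bg$ contains all $j$ variables. Since $p\geq2$ and $0<|\lambda_i|<1$, each exponent $\alpha$ that occurs satisfies
$$|\lambda^\alpha|<\min_{i\leq j}|\lambda_i|,\qquad\text{where }\lambda^\alpha=\lambda_1^{\alpha_1}\cdots\lambda_j^{\alpha_j}.$$
The zeros of $\omega$ are $1,\lambda_1,\ldots,\lambda_j$, and so $\omega(\lambda^\alpha)\neq0$. It follows that
$$\cc_0=\sum_\alpha\omega(\lambda^\alpha)\,\vv^\alpha\bg_\alpha$$
is a nonzero polynomial function of $\vv\in E$. Choose $\vv$ so that $\cc_0\neq\zero$ and all $j$ coordinates of $\vv$ are nonzero. All the assumptions of Section \ref{ss:pre} now hold.

At $\yy=\zero$, we have $\dd_0=\cc_0\neq\zero$. We apply case (I) of Lemma \ref{le:fr} to the list consisting of $\hat\dd_0$. By Lemma \ref{le:br}, for every small $\eps$ we can arrange that $\hat\yy_0=\delta\qq_2$. Then $\hat\yy_0$ and $\hat\dd_0$ are nonzero and orthogonal. By Lemma \ref{le:red}, $j+1<k_0$ and $\phi_{j+1}=\phi_j$. Thus $\sss_{j+1}^\MPE$ does not exist, and (c) fails.

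Next, $\yy_*=(\II-\BS)^{-1}\cc_0\neq\zero$. We apply case (II) of Lemma \ref{le:fr} to the list consisting of $\hat\yy_0$, and arrange that $\hat\dd_0=\eps^{p+1}(\qq_1+\qq_2)$, with $\yy\to\yy_*$. Again $j+1<k_0$, and the minimizer in \eqref{eq:ls} with $m=1$ is $t_0=-\|\hat\yy_0\|/(2\eps^{p+1})$. By \eqref{eq:P},
$$\sss_{j+1}^\RRE=\xx[\chi]+t_0\uu[\chi]+\uu[R],\qquad |R|=O(\eps|t_0|).$$
Applying $\QQ$, and using \eqref{eq:orbit} and \eqref{eq:uchi}, we obtain
$$\QQ\sss_{j+1}^\RRE=t_0\eps^p(\yy_*+o(1)).$$
The norm of this vector is asymptotic to $\|\yy_*\|^2/(2\eps)$. Hence (e) fails.
\end{proof}

\subsection{Concluding remarks}
For $k=2$, condition (a) of Theorem \ref{th:C} says that each line through $\sss$ in an eigenvector direction is mapped locally into itself. It holds for every $k$ if, in eigencoordinates centered at $\sss$, each $f^{(i)}(\xx)$ is divisible by $x^{(i)}$. Within the class covered by the theorem, there is no intermediate behavior. Either the first $k$ steps obey \eqref{eq:lin} asymptotically, or every neighborhood of $\sss$ contains both initial vectors at which MPE fails and initial vectors at which the RRE error is arbitrarily large. In the second case, the coefficient bound used in \cite{Sidi18} cannot be deduced from the closeness of $\xx_0$ to $\sss$.

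Our results concern the worst case. The initial vectors of Section \ref{se3} lie within $O(\eps^2)$ of $\sss+\eps\vv$. Because $\sss_k^\RRE$ is continuous in $\xx_0$ where $k<k_0$, the large errors persist on open sets, but we make no claim about how often these sets are met in practice, or in repeated cycles of either method.

\end{document}
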